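# The Lifetime of the Ensemble Advantage on Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li explained the benefit of ensembles with a multi-view data model. In this model, a single network trained for polynomially many steps learns only one of the two features of a typical class. We determine how long this failure lasts. For $k$ classes and $N_s$ single-view training examples, the transition occurs at
$$N_s\cdot\log(\text{training time})=\widetilde\Theta(k^2).$$
Before the transition, a single network misclassifies about half of the single-view test data or more. After it, *the same run* has a test error that is smaller by a diverging factor, and it stays that good forever. For $N_s=k^{1.2}$, the known lower bound therefore extends from $\mathrm{poly}(k)$ time to $\exp(\widetilde\Theta(k^{0.8}))$ time, and no further.

We also show that a geometrically increasing step size takes a single network across the transition in polynomially many steps, using only hard labels. Weight decay has the opposite effect: it makes the failure *permanent*, down to a coefficient of $\exp(-\widetilde\Theta(k^2/N_s))$. This exponent is also tight. Our results concern the multi-view distribution with one patch per feature and no feature noise.

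# 1 Introduction

Why does an average of independently trained networks beat each of its members? Allen-Zhu and Li [1] gave an answer based on feature learning. Each of $k$ classes has two features, or *views*. Most inputs display both views of their class, but a fraction $\mu$ display essentially one. The random initialization decides which view a network learns. The network then memorizes the training examples that lack this view.

For a two-layer convolutional network, they prove that gradient descent reaches zero training error and a test error in $[0.49\mu,0.51\mu]$. An ensemble, or a student distilled from it, has test error at most $0.001\mu$ [1, Theorems 1–3].

This separation rests on the lower bound for the single network, which has two restrictions. It stops at $T=\mathrm{poly}(k)/\eta$ iterations. It also allows at most $k^{1+1/q}$ single-view training examples, where $q$ is the smoothing degree of the activation; this follows from the two constraints on $N_s$ in [1, Parameter C.1].

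> **Our questions.** Is the missing view lost, or only delayed? If it is delayed, how much time or data does one network need to recover it? Does any standard training rule lose it forever?

## 1.1 Our Results at a High Level

Let $\tau$ be the sum of the step sizes used so far, and put $L_*=k^2/N_s$. Our results cover $N_s$ from $k\,\mathrm{polylog}(k)$ to $k^2/\mathrm{polylog}(k)$.

- **(The failure lasts exponentially long.)** From $\tau=\mathrm{poly}(k)$ to $\tau=\exp(L_*/\mathrm{polylog}(k))$, the training error is zero and the test error is at least $(\frac12-o(1))\mu$.
- **(Then it ends.)** For *every* $\tau\ge\exp(L_*\,\mathrm{polylog}(k))$, the test error is $o(\mu)$.
- **(A step-size schedule can replace the ensemble.)** With $\eta_t=\eta(1+\eta)^t$, one network reaches error $o(\mu)$ in $\mathrm{poly}(k)$ iterations.
- **(Weight decay makes the failure permanent.)** With weight decay between $\exp(-L_*/\mathrm{polylog}(k))$ and $1/\mathrm{poly}(k)$, the lower bound holds for all later time. With weight decay below $\exp(-L_*\,\mathrm{polylog}(k))$, it does not.

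# 2 Our Methodology and Intuition

## 2.1 Polynomial Time vs. the Infinite-Time Limit

Later work on multi-view data shows that a single network can learn more features if the *training data* are changed. Examples are augmentation [11] and Mixup [4, 12], analyzed in variants of the model. Analyses of the original objective, including the signal-versus-noise analysis of Cao et al. [3], typically work within a polynomial horizon.

At the other extreme, Lyu and Li [7] show that the normalized margin of a homogeneous network is nearly monotone. They also show that limit directions are KKT points of a margin problem. Cai et al. [2] extend these results to nearly homogeneous networks. Such theorems do not identify which KKT point is selected, or when its test behavior appears.

Our first two theorems give an instance of *grokking*, meaning generalization long after interpolation [10]. The closest precedent we know for an exponential delay is due to Moroshko et al. [8]. They show that diagonal linear networks with large initialization leave the kernel regime only at exponentially small loss. In our setting, feature learning has already happened before the delay begins.

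Lyu et al. [6] obtain grokking from large initialization together with weight decay. Gning and Dohmatob [5] study a bilinear model with squared loss, where grokking needs no weight decay and excessive weight decay prevents it. In our setting, even exponentially small weight decay prevents it.

To our knowledge, neither a superpolynomial lower bound nor eventual recovery was known for the model of [1].

## 2.2 Our Approach: Counting Gradient Mass

The *mass* of a training example is the sum, over iterations, of the coefficient with which it enters the update. The following heuristic ignores logarithmic factors in $k$.

**How much mass a missing view needs.** A small correlation $a$ between a neuron and a feature grows at rate $a^{q-1}$ per unit of mass. Starting from the initialization scale $\sigma_0$, it becomes large after mass $\sigma_0^{-(q-2)}=k$.

**How much mass memorization supplies.** At time $\tau$, cross-entropy training has produced margins of order $\log\tau$. A memorized example obtains its margin from its own noise, which costs mass $\log\tau$. About $N_s/k$ memorized examples contain each missing view. The view should therefore be learned when $(N_s/k)\log\tau\approx k$.

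**Why weight decay stops the process.** Weight decay $\lambda$ limits margins to about $\log(1/\lambda)$. If the view is still missing at time $1/\lambda$, its linear decay overtakes its growth at rate $a^{q-1}$.

## 2.3 Significance of Our Technique

The induction in [1] keeps every feature correlation below $\mathrm{polylog}(k)$. It also uses that wrong classes have nearly uniform probabilities on single-view examples. Neither property is available once the margins are polynomial in $k$.

We instead prove inequalities between total masses and the norm of the weights, in the style of the perceptron convergence proof. These inequalities let a few classes behave arbitrarily.

Several ingredients come from earlier work:

- The initial lottery, memorization on the weak patch, and summing the leading correlations over classes come from [1]. We reprove the versions we need.
- Tracking noise coefficients follows [1, 3].
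- Our last step adapts the margin monotonicity argument of [7, 2].
- Accelerating margin growth by increasing step sizes appears in [9, 7].

# 3 Problem Setup

## 3.1 Data Distribution and Notations

Let $\{v_{i,\ell}\}_{i\in[k],\ell\in[2]}$ be orthonormal features in $\mathbb R^d$. We take $k$ sufficiently large. "W.h.p." means with probability $1-e^{-\Omega(\log^2k)}$.

**Definition 3.1.** To draw $(X,y)\sim\mathcal D$, choose $y\in[k]$ uniformly. The input contains both features of class $y$. It contains each other feature independently with probability $s/k$. Each feature $v\in X$ occupies one patch
$$x_v=z_vv+\xi_v,\qquad \xi_v\sim\mathcal N(0,\tfrac{\nu}{d}I),$$
where the noise is independent of everything else.

- With probability $1-\mu$, the example is *multi-view*. Both features of class $y$ have $z_v\in[1,2]$. The others have $z_v\in[0.2,0.4]$.
- With probability $\mu$, it is *single-view*. A uniformly chosen *main* feature of class $y$ has $z_v\in[1,2]$, and the other feature of class $y$ has $z_v\in[\rho,2\rho]$. The remaining features have $z_v\in[\Gamma/2,\Gamma]$.

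Within these ranges, the joint law of the coefficients is arbitrary. In particular, the two views may have different strengths.

This is the distribution of [1, Definition 3.1] with $C_p=1$, $\gamma=0$ and explicit constants. The training set $\mathcal Z=\mathcal Z_m\cup\mathcal Z_s$ consists of $N$ independent examples, divided by type. Put
$$N_s=\mu N,\qquad L_*=k^2/N_s .$$

## 3.2 Learner Network

Fix an integer $q\ge3$. The smoothed ReLU $\phi$ is defined by $\phi(0)=0$ and $\phi'(u)=\min\{1,[u]^+/\varrho\}^{q-1}$. As in [1],
$$F_i(X)=\sum_{r\in[m]}\sum_{v\in X}\phi(\langle w_{i,r},x_v\rangle),\qquad w^{(0)}_{i,r}\sim\mathcal N(0,\sigma_0^2I),\qquad\sigma_0^{q-2}=1/k .$$
Write $\mathrm{logit}_i=e^{F_i}/\sum_je^{F_j}$, and let $\mathcal L$ be the average cross-entropy on $\mathcal Z$. Training follows
$$W_{t+1}=(1-\eta_t\lambda)W_t-\eta_t\nabla\mathcal L(W_t),\qquad\tau_T=\sum_{t<T}\eta_t .$$
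We use $\eta_t=\eta$ except in Theorem 3, and $\lambda=0$ except in Theorem 4.

The *margin* of an example is $F_y-\max_{j\neq y}F_j$. Let $\mathrm{Err}_T$ be the probability under $\mathcal D$ of a nonpositive margin at iteration $T$.

**Parameter 3.2.** Let $\varepsilon=k^{-100}$. We assume throughout:

1. $\log^2k\le m,s\le\mathrm{polylog}(k)$, $\ \frac1{\mathrm{polylog}(k)}\le\varrho\le\frac1{sm}$, and $\frac1{\mathrm{polylog}(k)}\le\nu\le\log^{-10}k$.
2. $100m\rho\le\Gamma\le0.4$.
3. $N\le\mathrm{poly}(k)$, $\ \mu\le k^{-20}$, and $N^2\varepsilon^{-4}\le d\le\mathrm{poly}(k)$.
4. $N_s\ge k\log^2k$ and $L_*\ge\max\{\Pi,\rho^{1-q}\}$.
5. $0<\eta\le\varepsilon^2/N$ and $0\le\lambda\le\varepsilon/(Nd)$.

Here $\Pi=\log^Ck$, where $C$ is sufficiently large in terms of $q$ and the exponents in item 1. In the theorem statements and proofs, the factors hidden by $\widetilde O$ do not depend on $C$, $\rho$, $\Gamma$ or $N_s$.

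# 4 Main Theorems and Explanations

**Theorem 1 (exponentially long failure).** *Suppose $\rho^{1-q}\le L_*/\Pi$. W.h.p., for every $T$ with $Nk^4\le\tau_T\le\exp(L_*/\Pi)$:*

- *(training is perfect) every training example has positive margin;*
- *(testing is bad) $\mathrm{Err}_T\ge(\frac12-o(1))\mu$.*

For the positive results, fix a number $\kappa$ satisfying
$$\Pi\le\kappa\le\min\{\Gamma^{-1/2},(N_s/k)^{1/5}\}.\tag{4.1}$$

**Theorem 2 (recovery).** *W.h.p., for every $T$ with $\tau_T\ge\exp(\kappa L_*)$:*

- *(training is perfect) every training example has positive margin;*
- *(testing is good) $\mathrm{Err}_T\le\widetilde O(\mu/\kappa)=o(\mu)$.*

Theorem 2 has no upper limit on $T$, although the dimension is only polynomial. With $\kappa=\Pi$, the two theorems determine the logarithm of the recovery time up to a polylogarithmic factor.

**Example.** Take $q=4$, $N_s=k^{1.2}$, $\rho=k^{-1/4}$ and $\Gamma=\Pi^{-2}$, with uniformly distributed coefficients. These choices are allowed by [1, Parameter C.1]. The single network fails until time $\exp(k^{0.8}/\Pi)$. From time $\exp(k^{0.8}\Pi)$ onward, it meets the $0.001\mu$ guarantee of the ensemble. If instead $\Gamma=k^{-0.08}$, its error eventually falls to $\widetilde O(k^{-0.04}\mu)$.

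## 4.1 Replacing the Ensemble by a Step-Size Schedule

**Theorem 3 (geometric step sizes).** *Let $\eta_t=\eta(1+\eta)^t$, and let $T$ be the first iteration with $\tau_T\ge\exp(\kappa L_*)$. Then $T\le k/\eta$, and w.h.p. both conclusions of Theorem 2 hold at $T$.*

For $\eta=\varepsilon^2/N$, this is a polynomial number of iterations. The schedule is fixed in advance. Every update remains tiny, because the gradient shrinks as the step size grows.

## 4.2 Weight Decay Makes the Failure Permanent

**Theorem 4 (weight decay).** *W.h.p.:*

- *(a) If $\rho^{1-q}\le L_*/\Pi$ and $\lambda\ge\exp(-L_*/(2\Pi))$, both conclusions of Theorem 1 hold for every $T$ with $\tau_T\ge Nk^4$.*
- *(b) If $\lambda\le\exp(-2\kappa L_*)$, both conclusions of Theorem 2 hold at the first $T$ with $\tau_T\ge\exp(\kappa L_*)$.*

Footnote 8 of [1] remarks that the polynomial-time analysis tolerates small weight decay. Part (a) shows that weight decay removes the time limit entirely.

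**Roadmap.** Appendix A states the induction hypothesis, and Appendix B derives its consequences. Appendix C proves the theorems. Appendix D contains two probability lemmas.

# 5 Discussion: What Does the Ensemble Buy?

In this model, unregularized gradient descent eventually reaches error $o(\mu)$ on its own. Ensembling and distillation save an exponential amount of time, and a geometric step size does the same. With inverse-polynomial weight decay and the parameters of our example, no amount of extra training closes the gap.

Our results have the following limits.

- We assume no feature noise, one patch per feature, and polylogarithmic $m$ and $s$.
- We match the $0.001\mu$ guarantee in the main theorems of [1]. We do not match the superpolynomially small ensemble error in its appendix.
- Theorem 3 counts iterations in exact arithmetic.

# Appendix: Complete Proofs

# A Proof Plan and Induction Hypothesis

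Index the training examples by $n$. We omit the iteration when it is clear, and write $\Delta$ for a change over one iteration. Define
$$a_{i,r,v}=\langle w_{i,r},v\rangle,\qquad u_{i,r,n,v}=\langle w_{i,r},x_{n,v}\rangle .$$
For a feature $v$ of class $i$, let $A_v=\max_ra_{i,r,v}$. Let $\Lambda_i=\max_\ell A_{v_{i,\ell}}$. Features of other classes are *foreign* to $i$. Put
$$\pi_t=(1-\eta\lambda)^t,\qquad V_t=W_t-\pi_tW_0 .$$
All norms are Euclidean or Frobenius.

**Mass.** At iteration $t$, define
$$c_{n,i}=\frac{\eta_t}N\big|\mathbb 1_{y_n=i}-\mathrm{logit}_i(X_n)\big|,\qquad c_n=c_{n,y_n}=\sum_{i\ne y_n}c_{n,i},\qquad\delta_t=\sum_nc_n=\eta_te_t .$$
Here $e_t$ is the average of $1-\mathrm{logit}_{y_n}(X_n)$. We always have $e_t\le\mathcal L_t$. If $e_t\le1/(2N)$, then also $\mathcal L_t\le2e_t$.

The discounted masses are defined by $\hat c_n^{(0)}=0$ and $\hat c_n^{(t+1)}=(1-\eta\lambda)\hat c_n^{(t)}+c_n^{(t)}$. Let $D_t=\sum_n\hat c_n^{(t)}$. An iteration $T$ is *tame* if $D_t\le k^5$ for all $t\le T$.

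**Scales.** We use
$$\zeta=\frac{\sigma_0}{\log^3k},\qquad h=\sigma_0\log^4k,\qquad\theta=\frac h{8\phi'(12h)}=\widetilde\Theta(k),\qquad K=\varrho^{q-1}k .$$
Note that $\phi'(\widetilde O(\sigma_0))=\widetilde O(\sigma_0/k)$ and $\phi'(\sigma_0/5)\ge k^{-2}$. Since $\rho^{q-1}\ge1/k$, we also have $\rho\varrho\ge k^{\Omega(1)}\sigma_0$.

Let $\psi$ be the antiderivative of $1/\phi'$ on $(0,\infty)$ with
$$\psi(y)=-\frac{\varrho^{q-1}}{(q-2)\,y^{q-2}}\qquad\text{for }y\le\varrho .$$
It is increasing and satisfies $\psi(y)\le y$.

**Fact A.1.** *W.h.p., the following hold.*

- *(a) Each training example contains at most $3s$ features. Each training noise vector has $\|\xi\|^2\in[\nu/2,2\nu]$. Its inner product with any feature, or with any other training noise vector, has magnitude at most $d^{-1/2}$.*
- *(b) For all neurons, features and training noise vectors, $|\langle w^{(0)}_{i,r},v\rangle|\le\sigma_0\log k$, $\ |\langle w^{(0)}_{i,r},\xi\rangle|\le\zeta/2$, $\ \|w^{(0)}_{i,r}\|\le2\sigma_0\sqrt d$, and $A_v^{(0)}\ge\sigma_0$.*
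- *(c) Each class has between $N/(2k)$ and $2N/k$ multi-view examples, and at most $2N_s/k$ single-view examples. Each feature occurs in at most $2sN/k$ examples. Two features of different classes occur together in at most $2s^2N/k^2$ examples.*

These are Gaussian and Chernoff tail bounds, with a union bound over polynomially many events. We work on this event from now on. By (a) and Gershgorin's theorem,
$$\sum_{n}\sum_{v\in X_n}\langle w,\xi_{n,v}\rangle^2\le\|w\|^2\qquad\text{for all }w.\tag{A.1}$$

Let $T_1$ be the first iteration with $\tau_t\ge k^2$. Let $T_2$ be the first with $\lambda\tau_t\ge\log^2k$, so that $T_2=\infty$ when $\lambda=0$. For $\mathcal O\subseteq\mathcal Z$, put
$$M_T(\mathcal O)=\sum_{T_1\le t<T}\ \sum_{n\in\mathcal O}c_n^{(t)} .$$

**Induction Hypothesis A.2** (at an iteration $T\in[T_1,T_2]$)**.**
$$M_T(\mathcal Z)\le k^2\qquad\text{and}\qquad M_T(\mathcal Z_m)\le\frac{\theta k}{1000s^3}.$$

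The hypothesis holds at $T_1$. If it holds at $T$, then $\sum_{t<T}\delta_t\le3k^2$, so $T$ is tame. Claim B.1 below then shows that the next step adds at most $\varepsilon$ to either mass. To continue the induction, it therefore suffices to improve both bounds by a factor of two.

# B Technical Proofs

## B.1 Gradient Calculations

Let $\chi_{n,i}=1$ if $y_n=i$, and $\chi_{n,i}=-1$ otherwise. Fact A.1(a) gives
$$a^{(t+1)}_{i,r,v}=(1-\eta\lambda)a_{i,r,v}+\sum_{n:\,v\in X_n}\chi_{n,i}c_{n,i}z_{n,v}\phi'(u_{i,r,n,v})\pm\varepsilon\delta_t,\tag{B.1}$$
$$\langle w^{(t+1)}_{i,r},\xi_{n,v}\rangle=(1-\eta\lambda)\langle w_{i,r},\xi_{n,v}\rangle+\chi_{n,i}c_{n,i}\phi'(u_{i,r,n,v})\|\xi_{n,v}\|^2\pm\varepsilon\delta_t.\tag{B.2}$$

Define $b_{i,r,n,v}\ge0$ by $b^{(0)}=0$ and
$$b^{(t+1)}=(1-\eta\lambda)b^{(t)}+c_{n,i}\phi'(u_{i,r,n,v})\|\xi_{n,v}\|^2 .$$
Then $\langle V_{i,r},\xi_{n,v}\rangle=\chi_{n,i}b_{i,r,n,v}\pm\varepsilon D_t$, and $b_{i,r,n,v}\le\hat c_n$. At a tame iteration, with indices suppressed, it follows that
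$$u\ge za-\zeta\ \text{ if }y_n=i,\qquad u\le za+\zeta\ \text{ if }y_n\ne i,\qquad|u-za|\le\zeta\ \text{ if }\hat c_n\le k^{-2}.\tag{B.3}$$

For a feature $v$ of class $i$, define its supporting and opposing masses by
$$p_v=\sum_{n:\,y_n=i,\ z_{n,v}\ge1}c_n,\qquad\bar p_v=\sum_{n:\,y_n\ne i,\ v\in X_n}z_{n,v}c_{n,i}.$$
Suppose the iteration is tame and $A_v\ge4\zeta$, so that $0.4A_v+\zeta\le A_v-\zeta$. Applying (B.1) and (B.3) to the maximizing neuron gives
$$\Delta A_v\ge(p_v-\bar p_v)\,\phi'(A_v-\zeta)-\eta\lambda A_v-\varepsilon\delta_t.\tag{B.4}$$

Next, $|u\phi'(u)-\phi(u)|\le\varrho$ and $|\langle w^{(0)}_{i,r},x_{n,v}\rangle|\le3\sigma_0\log k$. Hence $\langle V,\nabla F_i(X_n)\rangle=F_i(X_n)\pm4$. Writing $g_{n,j}=F_{y_n}(X_n)-F_j(X_n)$, we obtain at *every* iteration
$$\langle V_t,-\eta_t\nabla\mathcal L_t\rangle=\sum_n\sum_{j\ne y_n}c_{n,j}(g_{n,j}\pm8).\tag{B.5}$$

Finally, $\|\nabla F_i(X_n)\|\le9s\sqrt m$. Thus $\|\eta_t\nabla\mathcal L_t\|=\widetilde O(\delta_t)$ and $\|V_t\|=\widetilde O(D_t)$. At tame iterations, this gives $\|w_{i,r}\|\le3\sigma_0\sqrt d$ and $\|W_t\|^2\le k^2d$.

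**Claim B.1 (descent).** *Suppose the step size is constant or $t$ is tame. Then $\delta_t\le\varepsilon$, and step $t$ does not increase $\mathcal L+\frac\lambda2\|W\|^2$. When $\lambda=0$,*
$$\mathcal L_{t+1}\le\mathcal L_t-(1-\vartheta_t)\,\eta_t\|\nabla\mathcal L_t\|^2,\qquad0\le\vartheta_t\le\widetilde O(\delta_t).$$

*Proof.* The gradient of $\mathcal L$ is Lipschitz. Where it exists, the Hessian of the loss of one example is
$$\sum_i(\mathrm{logit}_i-\mathbb 1_{i=y})\nabla^2F_i+\mathrm{Cov}_{i\sim\mathrm{logit}}(\nabla F_i).$$
The covariance has norm at most $\mathbb E_i\|\nabla F_i-\nabla F_y\|^2$. So both terms have norm $\widetilde O(1-\mathrm{logit}_y)$. In particular, $\mathcal L$ is $\widetilde O(1)$-smooth. For a constant step size this proves descent, and $\delta_t\le\eta\le\varepsilon$.

If $\lambda=0$ and $\delta_t\le\varepsilon$, the step changes each output by $\widetilde O(\varepsilon)$. The smoothness along the step is then $\widetilde O(e_t)$, which proves the displayed inequality.

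It remains to prove $\delta_t\le\varepsilon$ for the geometric schedule, where $\eta_t=\eta(1+\tau_t)$. We use induction on $t$. If $\tau_t\le2Nk^5$, then $\delta_t\le\eta_t\le\varepsilon$. Otherwise, tameness gives some $t'<t$ with $e_{t'}\le k^5/\tau_t\le1/(2N)$. By descent, $e_t\le\mathcal L_{t'}\le2k^5/\tau_t$. Hence $\delta_t\le4\eta k^5\le\varepsilon$. ∎

## B.2 Every Class Keeps One View

**Claim B.2.** *Let $t$ be tame. Suppose that at most $k/(100s^2)$ features $v$ foreign to $i$ have $\max_ra_{i,r,v}>\varrho$.*

- *(a) If $\Lambda_i\in[\sigma_0,4\varrho]$, then $\Delta\Lambda_i\ge\frac{\eta_t}{4k}\phi'(\Lambda_i-\zeta)$.*
- *(b) If $\Lambda_i^{(t)}\ge3\varrho$, then $\Lambda_i^{(t+1)}\ge3\varrho$.*

*Proof.* For (a), let $v$ attain $\Lambda_i$. Call an example *clean* if it has $\hat c_n\le k^{-2}$ and contains none of the exceptional foreign features. Among the examples containing $v$, at most $k^7+N/(50k)\le N/(40k)$ are not clean.

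On a clean example, every preactivation of class $i$ is at most $9\varrho$, so $F_i\le27$. All outputs are nonnegative, so $\mathrm{logit}_i=O(1/k)$. Fact A.1(c) now gives $p_v\ge0.4\eta_t/k$ and $\bar p_v\le0.1\eta_t/k$. The last two terms of (B.4) total at most $2\varepsilon\eta_t$, and (a) follows.

For (b), use (a) when $\Lambda_i\le4\varrho$. Otherwise, (B.1) gives $\Lambda_i^{(t+1)}\ge(1-\varepsilon)4\varrho-3\varepsilon$. ∎

## B.3 The View Lottery

**Lemma B.3.** *W.h.p.:*

- *(a) At $T_1$, every foreign correlation is at most $h/2$, and every $\Lambda_i$ is at least $3\varrho$.*
- *(b) Every feature satisfies $\sum_{t<T_1}\bar p_v\le k^{0.9}$.*
- *(c) All but $k/\log k$ classes have a feature $v$, called the loser, with $A_v^{(T_1)}\le h/2$.*

*Proof.* Up to $T_1$, we have $\tau_t\le k^2+1$ and $\hat c_n\le\tau_t/N\le k^{-2}$. These iterations are therefore tame, and $|u-za|\le\zeta$ on every patch. Also $\eta_t\le\varepsilon$.

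**Part (a).** A foreign feature occurs in at most $2s^2N/k^2$ examples of class $i$. While its correlation is at most $2\sigma_0\log k$, its total increase is at most
$$O(s^2)\,\phi'(2\sigma_0\log k)+2\varepsilon k^2=o(\sigma_0).$$
So it stays below $2\sigma_0\log k$, and Claim B.2 applies throughout.

From a level $y\in[\sigma_0,3\varrho]$, the quantity $\Lambda_i$ doubles or reaches $3\varrho$ within time $O(ky/\phi'(y/2))$. Summing over dyadic levels gives time $O(\varrho^{q-1}k^2)=o(k^2)$. Afterwards, $\Lambda_i$ stays at least $3\varrho$.

**Part (b).** Let $\Phi_i=\sum_{r,\ell}[a_{i,r,v_{i,\ell}}]^+$. On a training example, $F_j\le0.4\Phi_j+1$ for $j\ne y$, and $F_j\le1$ if no feature of class $j$ occurs. On a multi-view example, $F_y\ge\Phi_y-1$.

Suppose that $\max_j\Phi_j\le2.2\log k$ so far. Then
$$\sum_{j\ne y}e^{F_j}\le e\,(k+3sk^{0.88})\le3k .$$
Whenever $\Phi_i\ge2.1\log k$, the multi-view examples of class $i$ therefore have $1-\mathrm{logit}_i\le9k^{-1.1}$. At such an iteration, (B.1) and $\mu\le k^{-20}$ give $\Delta\Phi_i\le\widetilde O(\eta_tk^{-2.1})$. These increments sum to $o(1)$, so the assumed bound persists up to $T_1$.

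Every wrong class thus has $\mathrm{logit}_j\le3k^{-0.12}$. It follows that
$$\sum_{t<T_1}\bar p_v\le(k^2+1)\cdot\frac{2s}k\cdot3k^{-0.12}\le k^{0.9}.$$

**Part (c).** For a feature $v$ of class $i$, define
$$S_v=\frac1N\sum_{n\in\mathcal Z_m,\ y_n=i}z_{n,v}^q=\Theta(1/k),\qquad\omega_v=-\psi(A_v^{(0)})/S_v .$$
By Lemma D.1, all but $k/\log k$ classes have features $v,v'$ with $\omega_v\ge(1+\log^{-2}k)\,\omega_{v'}$. Fix such a class. Let $t_i\le T_1$ be the first iteration with $\Lambda_i>\varrho/4$.

Before $t_i$, all preactivations of class $i$ are below $\varrho$, and $\mathrm{logit}_i=O(1/k)$. Consider either feature of the class, with leading correlation $A\ge\sigma_0$. On a multi-view example of class $i$, the leading neuron has $z\phi'(u)\ge z^q\phi'(A-\zeta)$. Every neuron has $z\phi'(u)\le z^q\phi'(A+\zeta)$.

The other terms of (B.1) contribute $O(\eta_ts/k^2)\phi'(A)+O(\varepsilon\eta_t)$. Thus
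$$\Delta A=(1\pm O(\log^{-3}k))\,\eta_tS\,\phi'(A).$$
In particular, $A$ increases and $\Delta A/A\le k^{-90}$. Summing the changes in $\psi(A)$ gives, for both features,
$$-\psi(A^{(t_i)})/S=\omega-(1\pm O(\log^{-3}k))\,\tau_{t_i}.$$

The left side is positive for $v'$. Hence for $v$ it is at least $\omega_v/(2\log^2k)$. This implies $A_v^{(t_i)}\le2\sigma_0\log^3k$.

Between $t_i$ and $T_1$, Claim B.2 keeps $\Lambda_i\ge\varrho/4$, so $\phi'(\Lambda_i-\zeta)\ge5^{1-q}$. Sum (B.4) over this interval, each time for the feature attaining $\Lambda_i$. By (b) and $\Lambda_i\le2.2\log k$, the multi-view examples of class $i$ receive mass $O(k^{0.9})$. Its single-view examples receive mass at most $1$.

While $A_v\le h/2$, its further increase is therefore at most $O(k^{0.9})\phi'(2h)+2\varepsilon k^2=o(\sigma_0)$. This proves (c). ∎

## B.4 Features with Little Mass Stay Dormant

**Lemma B.4.** *Let $T\ge T_1$ be tame, and fix a class $i$ and any feature $v$. Suppose that $\max_ra^{(T_1)}_{i,r,v}\le h/2$ and*
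$$M_{\min\{T,T_2\}}(\mathcal O)\le\theta,\qquad\text{where }\mathcal O=\{n:y_n=i,\ v\in X_n\}.$$
*Then $\max_ra^{(t)}_{i,r,v}\le3h$ for all $t\in[T_1,T]$.*

*Proof.* Put $h_t=\pi_th+k^{-20}$. We show by induction that $a_{i,r,v}\le2h_t$, and that $\langle w_{i,r},\xi_{n,v}\rangle\le2h_t$ for $n\in\mathcal O$. These bounds imply $u_{i,r,n,v}\le6h_t$.

At $T_1$, both quantities are at most $h/2\le\pi_{T_1}h$. Unroll (B.1) and (B.2), drop the negative terms, and use $\varepsilon D_t\le k^{-20}$. At iteration $t$, both quantities are at most
$$h_t+2\sum_{T_1\le t'<t}\frac{\pi_t}{\pi_{t'+1}}\,\phi'(6h_{t'})\sum_{n\in\mathcal O}c_n^{(t')}.$$

For $t'<T_2$, use $\phi'(6h_{t'})\le\frac{h_{t'}}{2h}\phi'(12h)$ and $\frac{\pi_t}{\pi_{t'+1}}h_{t'}\le2h_t$. These terms contribute at most $2\theta\phi'(12h)h_t/h=h_t/4$.

For $t'\ge T_2$, we have $h_{t'}\le2k^{-20}$. These terms contribute at most $2D_t\phi'(12k^{-20})=\widetilde O(k^{-35})\le h_t/4$. ∎

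**Corollary B.5.** *Let $T\ge T_1$ be tame, and suppose Hypothesis A.2 holds at $\min\{T,T_2\}$. Then $\Lambda_i^{(t)}\ge3\varrho$ for every $i$ and every $t\in[T_1,T]$.*

*Proof.* Fix $i$. At most $6sN_s/k\le k/(200s^2)$ features occur in its single-view examples. Among the other foreign features, at most $3sM(\mathcal Z_m)/\theta\le k/(200s^2)$ violate the mass condition of Lemma B.4. All remaining foreign correlations stay below $3h\le\varrho$. Now apply Lemma B.3(a) and Claim B.2(b). ∎

## B.5 The Mass Inequalities

**Lemma B.6.** *Suppose Hypothesis A.2 holds at $T$. Write $M=M_T$, $L=\log\tau_T$ and $R=\max_{t\le T}\|V_t\|$. Then:*

- *(a) $R^2\le\widetilde O\big(k^2+L\,M(\mathcal Z)\big)$.*
- *(b) $M(\mathcal Z_m)\le2\Gamma M(\mathcal Z_s)+\widetilde O(k+\sqrt kR)$.*
- *(c) For every $\mathcal O\subseteq\mathcal Z_s$, $\ M(\mathcal O)\le\widetilde O\big(|\mathcal O|\rho^{1-q}+\sqrt{|\mathcal O|}\,R\big)$.*
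- *(d) If $\tau_T\ge Nk^4$, then some $t<T$ has $\tau_t\ge\tau_T/3$ and $\mathcal L_t\le k^3/\tau_T$.*

*Proof.* Since $T\le T_2$, we have $\lambda\tau_T\le2\log^2k$.

**Part (a).** Fix $L'\ge\log k$. In (B.5), separate the terms with $g_{n,j}>3L'$. For those terms, use $c_{n,j}\le\frac{\eta_t}Ne^{-g_{n,j}}$. This gives
$$\langle V_t,-\eta_t\nabla\mathcal L_t\rangle\le(3L'+8)\delta_t+\eta_tke^{-2L'}.$$
Also $\|\eta_t\nabla\mathcal L_t\|^2\le\delta_t$. Therefore
$$\Delta\|V\|^2\le O(L')\delta_t+2\eta_tke^{-2L'}.$$
Sum this inequality, using $L'=\log\tau_{T_1}$ before $T_1$ and $L'=L$ afterwards.

**Part (b).** Orthonormality and Cauchy–Schwarz give, for $t\le T$,
$$\sum_v[A_v]^+\le O(k+\sqrt kR).\tag{B.6}$$
By Corollary B.5, $\phi'(\Lambda_i-\zeta)=1$. Apply (B.4) to the leading feature of each class, and sum over classes. Since $\sum_{i\ne y_n}c_{n,i}=c_n$, we get
$$\Delta\sum_i\Lambda_i\ge0.6\sum_{n\in\mathcal Z_m}c_n-\Gamma\sum_{n\in\mathcal Z_s}c_n-\eta\lambda\sum_i\Lambda_i-k\varepsilon\delta_t .$$
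Sum over $t\in[T_1,T)$ and use (B.6).

**Part (c).** We first show that all correlations satisfy $a_{i,r,v}\ge-\varrho$. If $a_{i,r,v}\le-\varrho/2$, then every example of another class containing $v$ has $u\le-\Gamma\varrho/4+\zeta<0$. The correlation can then decrease only through the error term of (B.1). These errors total at most $3\varepsilon k^2$, and one step overshoots $-\varrho/2$ by at most $3\varepsilon$.

For $n\in\mathcal Z_s$ with label $y$, let $b_n=\sum_{r,\ell}b_{y,r,n,v_{y,\ell}}$. This sum has $2m$ terms. Taking the maximum over the corresponding preactivations,
$$b_n^{(t+1)}\ge(1-\eta\lambda)b_n+\tfrac\nu2\,c_n\max\phi'(u).$$

There are two lower bounds on this maximum for $t\in[T_1,T)$.

- The leading neuron has $u\ge3\rho\varrho-\zeta\ge\rho\varrho$. So the maximum is always at least $\rho^{q-1}$.
- If $b_n\ge1$, one of its terms is at least $1/(2m)\ge4\varrho$. The corresponding preactivation is at least $-2\varrho+4\varrho-\zeta\ge\varrho$. So the maximum equals $1$.

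At a step with $b_n<1$, the quantity $\min\{b_n,2\}$ increases by at least $\frac\nu2\rho^{q-1}c_n-\eta\lambda$. At any other step, it decreases by at most $2\eta\lambda$. Hence the steps with $b_n<1$ give example $n$ total mass $\widetilde O(\rho^{1-q})$.

The steps with $b_n\ge1$ give it mass at most
$$\frac2\nu\Big(b_n^{(T)}+\eta\lambda\sum_{t<T}b_n^{(t)}\Big).$$
By (A.1) and Cauchy–Schwarz, $\sum_{n\in\mathcal O}b_n^{(t)}\le\sqrt{2m|\mathcal O|}\,R+|\mathcal O|$ for every $t\le T$. Summing over $n\in\mathcal O$ proves (c).

**Part (d).** The steps $t<T$ with $\tau_t\ge\tau_T/3$ have total length at least $\tau_T/2$. Their total mass is at most $3k^2$. So one of them has $e_t\le6k^2/\tau_T\le1/(2N)$, and there $\mathcal L_t\le2e_t$. ∎

# C Putting All Together

## C.1 Proof of Theorems 1 and 4(a)

Under Theorem 4(a), we have $\tau_{T_2}\le\lambda^{-2}\le\exp(L_*/\Pi)$. In both theorems, we therefore begin with iterations $T\in[T_1,T_2]$ for which $L=\log\tau_T\le L_*/\Pi$.

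**Closing the induction.** Suppose Hypothesis A.2 holds at $T$, and write $M=M_T(\mathcal Z)$. We have $|\mathcal Z_s|\le2N_s$ and $k\le N_s\le k^2/\Pi$. Parts (a)–(c) of Lemma B.6 give
$$M\le\widetilde O\big(N_s\rho^{1-q}+k\sqrt{N_s}+\sqrt{N_sLM}\big).$$
Solving for $M$,
$$M\le\widetilde O\big(N_s(\rho^{1-q}+L)+k\sqrt{N_s}\big)\le\widetilde O\big(k^2/\sqrt\Pi\big)\le\frac{\theta k}{2000s^3}.\tag{C.1}$$
The last step holds for $C$ sufficiently large. This closes the induction.

**Beyond $T_2$.** Suppose $\lambda>0$. Apply Lemma B.6(d) at $T_2$, and let $t$ be the iteration it provides. Then $\mathcal L_t\le\lambda k^3$. Also $\pi_t\le e^{-(\log^2k)/3}$, so $\|W_t\|\le1+R$. Lemma B.6(a) gives $R^2=\widetilde O(k^3)$.

The regularized objective at $t$ is thus at most $\lambda k^4$. By descent, $e_{t'}\le\lambda k^4$ for every $t'\ge t$. Therefore
$$D_{t'+1}\le(1-\eta\lambda)D_{t'}+\eta\lambda k^4 .$$
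It follows that *every* iteration is tame. Lemma B.4 and Corollary B.5 then apply for all time.

**Training error.** Let $T$ be any iteration covered by either theorem. Apply Lemma B.6(d) at $\min\{T,T_2\}$, and then use descent. This gives
$$\mathcal L_T\le\frac1{Nk}+\lambda k^2d\le\frac2{Nk}.$$
Every training example has loss below $\log2$, and hence positive margin.

**Test error.** Discard three sets of classes:

- those without a loser in Lemma B.3(c);
- those whose examples have total mass above $\theta$ at $\min\{T,T_2\}$;
- the $\lceil k/\log k\rceil$ classes with the largest $\Lambda_j^{(T)}$.

By Lemma B.3(c) and (C.1), only $o(k)$ classes are discarded.

Fix a remaining class $i$. By Lemma B.4, its correlations with its loser and with all foreign features are at most $3h$. Draw a single-view test example of class $i$ whose main feature is the loser. W.h.p., it has at most $3s$ features, and all its noise correlations have magnitude at most $\zeta$.

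On the weak patch of class $i$, the preactivations of that class are at most $3\rho\Lambda_i$. On all other patches, they are at most $7h\le\rho\Lambda_i/s$. Since $\phi$ is convex and $\phi(0)=0$,
$$F_i(X)\le2m\,\phi(3\rho\Lambda_i).$$

With probability at least $1-e^{-s/\log k}$, the example contains the leading feature of some class $j$ from the third discarded set. In that case,
$$F_j(X)\ge\phi(\Gamma\Lambda_j/2-\zeta)\ge\phi(25m\rho\Lambda_i)\ge8m\,\phi(3\rho\Lambda_i)>F_i(X).$$
The loser is the main feature with probability $1/2$. Hence $\mathrm{Err}_T\ge(\frac12-o(1))\mu$. ∎

## C.2 Proof of Theorems 3 and 4(b)

The argument also covers a constant step size with $\lambda=0$. Let $L_0=\kappa L_*$, and let $T_0$ be the first iteration with $\tau_t\ge e^{L_0}$. By (4.1),
$$\Pi^2\le L_0\le k/\kappa^4 .$$
We have $\tau_{T_0}\le2e^{L_0}$, so $\lambda\tau_{T_0}\le\varepsilon$ and $T_1<T_0<T_2$. For the geometric schedule, $\tau_t=(1+\eta)^t-1$ gives $T_0\le k/\eta$.

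Suppose Hypothesis A.2 holds at some $T\le T_0$. Parts (a) and (b) of Lemma B.6, together with $\Gamma\le\kappa^{-2}$, give
$$R^2\le\widetilde O(k^2L_0),\qquad k+\sqrt kR\le\widetilde O(k^2/\kappa^2),\qquad M(\mathcal Z_m)+\Gamma M(\mathcal Z_s)\le\widetilde O(k^2/\kappa^2).\tag{C.2}$$
This improves the second bound of the hypothesis by a factor of two. It remains to bound $M(\mathcal Z_s)$. Call a feature *blocked* if $\sum_{t<T}\bar p_v>K$.

**Blocked features are rare.** By Lemma B.3(b), a blocked feature receives opposing mass at least $K/2$ after $T_1$. The total opposing mass after $T_1$ is at most $0.8M(\mathcal Z_m)+2\Gamma M(\mathcal Z_s)$. By (C.2), at most $\widetilde O(k/\kappa^2)$ features are blocked.

Let $\mathcal O$ consist of the single-view examples whose main feature is blocked. Then $|\mathcal O|\le\widetilde O(N_s/\kappa^2)$. Lemma B.6(c) gives
$$M(\mathcal O)\le\widetilde O\Big(\frac{N_sL_*}{\kappa^2}+\sqrt{\frac{N_s}{\kappa^2}\,k^2\kappa L_*}\Big)=\widetilde O\big(k^2/\sqrt\kappa\big).\tag{C.3}$$

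**Other features turn mass into growth.** Fix an unblocked feature $v$. Put $y_t=A_v^{(t)}-\zeta$, so that $y_0\ge\sigma_0/2$. We have $A_v\le k^4$, since the total mass is at most $3k^2$. As long as $y_t\ge\sigma_0/4$, (B.4) gives
$$y_{t+1}\ge y_t+(p_v-\bar p_v)\phi'(y_t)-E_t,\qquad E_t=\varepsilon\delta_t+\eta\lambda k^4 .$$

On $[\sigma_0/5,\infty)$, the derivative $\psi'=1/\phi'$ is at most $k^2$ and is $k^4$-Lipschitz. Since $|p_v-\bar p_v|\le\delta_t\le\varepsilon$,
$$\psi(y_{t+1})\ge\psi(y_t)+p_v-\bar p_v-k^2E_t-k^4(\delta_t+E_t)^2 .$$
The last two terms total less than $1$ over $t<T$. Hence
$$\psi(y_t)\ge\psi(\sigma_0/2)+\sum_{t'<t}p_v^{(t')}-K-1 .$$

Since $\psi(\sigma_0/2)-\psi(\sigma_0/4)\ge2K$, the condition $y_t\ge\sigma_0/4$ persists up to $T$. Using $\psi(y)\le y$, we conclude that
$$\sum_{t<T}p_v\le A_v^{(T)}+O(K).$$

Every example in $\mathcal Z_s\setminus\mathcal O$ contributes its mass to $p_v$ for an unblocked $v$. By (B.6) and (C.2),
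$$M(\mathcal Z_s\setminus\mathcal O)\le O(\varrho^{q-1}k^2)+\widetilde O(k^2/\kappa^2).$$
Together with (C.2) and (C.3), this gives $M(\mathcal Z)\le k^2/2$. So the hypothesis holds up to $T_0$.

**From mass to test error.** Lemma B.6(d) and descent give
$$\mathcal L_{T_0}\le k^3e^{-L_0}+\lambda k^2d\le e^{-0.9L_0}.$$
Define
$$G_t=\log\frac1{2N\mathcal L_t}-9 .$$
When $N\mathcal L_t\le1$, we have $e^{-g_{n,j}}\le e^{N\mathcal L_t}-1\le2N\mathcal L_t$. So every training margin is at least $G_t+9$.

Now $G_{T_0}\ge L_0/2$, and (C.2) gives
$$\|V_{T_0}\|^2/G_{T_0}^2\le\widetilde O(k^2/L_0)=\widetilde O(N_s/\kappa).\tag{C.4}$$
Lemma D.2 yields $\mathrm{Err}_{T_0}\le\widetilde O(N_s/(\kappa N))=\widetilde O(\mu/\kappa)$. ∎

## C.3 Proof of Theorem 2

By (C.4) and Lemma D.2, it suffices to show that $G_t/\|V_t\|$ never falls below half its value at $T_0$. We use only (B.5) and Claim B.1. With a constant step size, both hold at every iteration.

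Fix $t\ge T_0$. We have $e_t\ge\mathcal L_t(1-N\mathcal L_t)$ and $N\mathcal L_t(G_t+1)\le1$. By (B.5),
$$\|V_t\|\,\|\nabla\mathcal L_t\|\ge e_t(G_t+1)\ge\mathcal L_tG_t.\tag{C.5}$$

Put $\alpha_t=\eta\|\nabla\mathcal L_t\|/\|V_t\|$, so that $\|V_{t+1}\|\le(1+\alpha_t)\|V_t\|$. Claim B.1 and (C.5) give
$$G_{t+1}-G_t\ge(1-\vartheta_t)\frac{\eta\|\nabla\mathcal L_t\|^2}{\mathcal L_t}\ge(1-\vartheta_t)\alpha_tG_t .$$
Thus one step multiplies $G_t/\|V_t\|$ by at least $1-\vartheta_t\alpha_t$.

We have $\vartheta_t\le\widetilde O(\eta\mathcal L_t)$. Also, (C.5) gives $\mathcal L_t/\|V_t\|\le\|\nabla\mathcal L_t\|$. Therefore
$$\sum_{t\ge T_0}\vartheta_t\alpha_t\le\widetilde O(\eta)\sum_{t\ge T_0}\eta\|\nabla\mathcal L_t\|^2\le\widetilde O(\eta)\,\mathcal L_{T_0}\le\tfrac12 .$$
The product of all these factors is at least $1/2$. ∎

# D Simple Probability Lemmas

**Lemma D.1 (few ties).** *W.h.p., at most $k/\log k$ classes have $\omega_{v_{i,1}}$ and $\omega_{v_{i,2}}$ within a factor $1+\log^{-2}k$ of each other.*

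*Proof.* Condition on the data. The variables $Y_v=A_v^{(0)}/\sigma_0$ are independent maxima of $m$ standard Gaussians. Given one of the two variables of a class, a tie confines the logarithm of the other to an interval of length at most $2\log^{-2}k$.

Let $p(y)$ be the standard Gaussian upper tail. For $y>0$, the Gaussian density is at most $(y+1)p(y)$. So the density of $Y_v$ is at most
$$(y+1)\,mp(y)(1-p(y))^{m-1}\le y+1 .$$
On $0<Y_v\le\log^{1/4}k$, the density of $\log Y_v$ is therefore $O(\sqrt{\log k})$. The complement of this range has probability at most $2^{-m}+me^{-\sqrt{\log k}/2}$.

Each class thus ties with probability $O(\log^{-3/2}k)$, independently of the others. A Chernoff bound finishes the proof. ∎

The last lemma is a margin bound, proved by a standard rounding and counting argument.

**Lemma D.2 (generalization).** *W.h.p., the following holds simultaneously for all $\pi\in[0,1]$, all $V$ and all $g\ge200$. Suppose the network with weights $\pi W_0+V$ has margin at least $g$ on every training example, and $Q:=\|V\|^2/g^2\le k^2$. Then its test error is $\widetilde O(Q+1)/N$.*

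*Proof.* For an integer array $B=(B_{i,r,v})$, define
$$F_i^B(X)=\sum_r\sum_{v\in X}z_v[B_{i,r,v}]^+ .$$
Let $\mathcal E_B$ be the event that $F^B$ has margin below $160sm$. Let $n_B$ count the training examples in this event.

There are at most $(4k^2m+1)^J$ arrays with $\|B\|_1=J$. For each array, $n_B<\frac N2\Pr[\mathcal E_B]$ has probability at most $e^{-N\Pr[\mathcal E_B]/8}$. A union bound shows that, w.h.p., every $B$ satisfies
$$N\Pr[\mathcal E_B]\le2n_B+8(\|B\|_1+1)\log^2k.\tag{D.1}$$

Given $V$ and $g$, put $\beta=g/(200sm)$. Obtain $B_{i,r,v}$ by rounding $\langle V_{i,r},v\rangle/\beta$ toward zero. Then
$$\|B\|_1\le\|B\|_2^2\le(200sm)^2Q .$$

Let $\Xi_i(X)=\sum_{r}\sum_{v\in X}|\langle V_{i,r},\xi_v\rangle|$. Consider an example with at most $3s$ features and with $|\langle w^{(0)}_{i,r},x_v\rangle|\le3\sigma_0\log k$ for all $i,r,v$. Since $|\phi(u)-[u]^+|\le\varrho$,
$$|F_i-\beta F_i^B|\le3sm(\varrho+3\sigma_0\log k+2\beta)+\Xi_i\le0.05g+\Xi_i.\tag{D.2}$$

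By (A.1) and Cauchy–Schwarz, $\sum_{n,i}\Xi_i(X_n)^2\le3sm\|V\|^2$. Hence at most $1200smQ$ training examples have $\max_i\Xi_i>0.05g$. On every other training example, (D.2) shows that $F^B$ has margin at least $0.8g/\beta=160sm$. So (D.1) gives $\Pr[\mathcal E_B]\le\widetilde O(Q+1)/N$.

A fresh example satisfies the conditions of (D.2) w.h.p. It also has $|\langle V_{i,r},\xi_v\rangle|\le gk/\sqrt d$ for all $i,r,v$ w.h.p., so that $\max_i\Xi_i\le0.05g$. Outside $\mathcal E_B$, such an example has margin at least $0.6g$ under $F$. The exceptional probability $e^{-\Omega(\log^2k)}$ is below $1/N$. ∎
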